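# Maximum Likelihood Dimension Selection in Mixtures of Isotropic Probabilistic PCA: The Threshold p = d(d+2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpenalized maximum likelihood (ML) is known to recover the dimension of a single isotropic Probabilistic PCA (PPCA) model. This paper determines the dimension that it selects when a mixture of $K$ such models is fitted to $n$ points near a curved $d$-dimensional manifold in $\mathbb R^p$. The manifold is analytic and generic, the noise vanishes fast enough, $K\to\infty$ with $K\log n=o(n)$, and the fitted variances have a small polynomial floor. The criterion is then consistent if $p<d(d+2)$ and overestimates $d$ if $p>d(d+2)$. Apart from explicit ties, it selects the smallest $k$ such that $k+1$ has the form $\binom{d+j}{d}$, $j\ge1$, and is at least $(p+1)/(d+1)$. For $d\ge2$, iterating the criterion gives a consistent estimator for every $p>d$, still without a penalty. The proof rests on a new sharp bound for the mass of a generic manifold inside a thin plate.

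**Index Terms.** Probabilistic PCA, isotropic model, mixture model, intrinsic dimension, maximum likelihood, Oberlin's curvature condition.

## 1 Introduction

Choosing a dimension by likelihood usually requires a penalty. Bouveyron, Celeux and Girard [4] showed that isotropic PPCA, which has one variance inside the latent subspace and another outside it, is an exception. They suggested using this fact to choose the dimension of each class in a mixture. Mixtures of PPCA [19] are also a standard description of nonlinear data, and a small piece of a manifold looks nearly isotropic along its tangent space. It is therefore natural to ask whether the unpenalized criterion finds the dimension of a curved manifold. Earlier work falls into two groups.

**Linear data.** The consistency result of [4] has been extended to models with any fixed number of distinct eigenvalues [18]. Penalized criteria for ordinary PPCA are studied in [8]. In these works the model contains the distribution of the data.

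**Curved data.** Three lines of work are relevant.

- *Local PCA.* The method of [9] has been analysed across scales [15] and corrected for curvature [10]. Along a curve, local eigenvalues decay at rates given by the successive derivatives [1]. The neighbourhoods are prescribed, whereas a mixture chooses their shapes.
- *Global fitting.* Approximation by $K$ flats of known dimension is analysed in [6]. Likelihoods are known to diverge on manifold data [16]. Minimax rates for dimension estimation are studied in [14].
- *Affine curvature.* Oberlin [17] and Gressman [11] bound the mass of a submanifold in a convex set by a power of the volume of that set. The optimal power in [11] is the closest mathematical result to ours. It concerns all convex sets and does not separate the candidate dimensions.

In this work the question is answered for generic analytic manifolds, with many components and small noise. Except for explicit ties, ML selects a single dimension, which depends only on $d$ and $p$. It equals $d$ if $p<d(d+2)$, and is equivalent to $p/(d+1)$ when $p$ is large. The difficulty is to exclude components that exploit needles, curved strips or special directions of contact. This requires a bound for thin plates, whose exponent improves on that of [11] as soon as $p>d(d+3)/2$.

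Section 2 describes the model and the data. Section 3 states and proves the results. Section 4 evaluates them in an example, and Section 5 discusses their limits.

## 2 Mixtures of Isotropic PPCA on a Manifold

### 2.1 The model

An isotropic PPCA density of dimension $k\in\{1,\dots,p-1\}$ is a Gaussian density $\varphi$ on $\mathbb R^p$ with arbitrary mean and covariance
$$(a-b)VV^t+bI_p,\qquad a\ge b>0,$$
where $V$ is $p\times k$ and $V^tV=I_k$. We consider mixtures $m=\sum_{l=1}^K w_l\varphi_l$ in which each component has its own parameters, as in [5]. Their average log-likelihood is
$$\ell(m)=\frac1n\sum_{i=1}^n\log m(y_i).$$
Some constraint is needed to keep $\ell$ bounded. We require $b_l\ge K^{-B}$, where $B\ge 2p/d$ is fixed. The results do not depend on $B$, and $B=2p$ is always admissible.

Let $\hat k$ be the dimension obtained by maximizing $\ell$ over all mixtures whose components share one dimension. We also consider the maximizer when the dimensions $k_l$ may differ.

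### 2.2 The data

Let $1\le d<p$ and $\Omega=[0,1]^d$. The observations are
$$y_i=f(x_i)+\sigma_n\xi_i,\qquad i=1,\dots,n.$$
The $x_i$ have a common bounded density on $\Omega$, the $\xi_i$ are $\mathcal N(0,I_p)$, and all these variables are independent.

The map $f$ is **generic** in the following sense. Fix any $\mathbb R^p$-valued map $f_0$ that is real analytic near $\Omega$, and any integer $D\ge p^2+p$. Our statements hold for $f=f_0+P$, for Lebesgue-almost every polynomial map $P$ of degree at most $D$.

### 2.3 Candidate dimensions

Put
$$N_j=\binom{d+j}{d}-1,\qquad h_j=N_j-N_{j-1},\qquad g_j=N_{j-1}+1=\frac{jh_j}{d}.$$
Here $N_j$ counts the partial derivatives of orders $1$ to $j$, so that $N_1=d$. Define
$$F_j=p+j(p-N_j),\qquad F=\max_{j\ge1}F_j,\qquad \mathcal K=\{N_j: j\ge1,\ F_j=F\}.$$
Since $F\ge F_1=2p-d>p$, the elements of $\mathcal K$ are smaller than $p$. Moreover,
$$F_j-F_{j-1}=p-N_{j-1}-jh_j=p+1-(d+1)(N_{j-1}+1).\tag{1}$$
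Let $j^*$ be the smallest $j\ge1$ such that
$$\binom{d+j}{d}\ge\frac{p+1}{d+1}.\tag{2}$$
By (1), $\mathcal K=\{N_{j^*}\}$ if this inequality is strict at $j^*$, and $\mathcal K=\{N_{j^*},N_{j^*+1}\}$ otherwise.

The asymptotic regime is
$$K\to\infty,\qquad \frac{K\log n}{n}\to0,\qquad \sigma_n=O\big(K^{-(j^*+1)/d}\big).\tag{3}$$
Noiseless data are included.

## 3 Dimension Selected by Maximum Likelihood

### 3.1 Main results

**Theorem.** *Let $f$ be generic and assume (3).*

1. *With a common dimension, $\Pr(\hat k\in\mathcal K)\to1$.*
2. *With free dimensions, the total fitted weight of the components with $k_l\notin\mathcal K$ tends to $0$ in probability.*
3. *In both cases, $\max\ell/\log K\to F/d-1$ in probability.*

*In particular, with probability tending to one, $\hat k=d$ if $p<d(d+2)$, and $\hat k\ge d(d+3)/2>d$ if $p>d(d+2)$.*

The theorem follows from a geometric bound. A *$k$-plate with radii $r_0\ge\delta_0>0$* is the set of points within $\delta_0$ of a $k$-dimensional affine subspace $L$ whose projection on $L$ lies in a given ball of radius $r_0$. Lebesgue measure is written $|\cdot|$.

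**Proposition.** *There is $F'=F'(d,p)\in(d,F)$ with the following property. Set $F(k)=F$ for $k\in\mathcal K$ and $F(k)=F'$ otherwise. For generic $f$ and every $\eta>0$, there is a compact $G\subset\Omega$ with $|\Omega\setminus G|<\eta$ such that, for every $\epsilon>0$, every $1\le k<p$ and every $k$-plate $\Pi$,*
$$|G\cap f^{-1}(\Pi)|\le C_{f,G,\epsilon}\,\big(r_0^k\delta_0^{p-k}\big)^{d/(F(k)+\epsilon)}.\tag{4}$$

For $k=N_j\in\mathcal K$, the number $F$ cannot be lowered. Indeed, by Taylor's formula, the image of a cube of side $r$ lies in a $k$-plate with radii of orders $r$ and $r^{j+1}$.

For comparison, the optimal exponent for all convex sets is $d/Q$ [11], where $Q$ is the sum of the $p$ smallest degrees of nonconstant monomials in $d$ variables. One has $F=Q$ if $p\le N_2$, and $F<Q$ otherwise.

**Proof of the Theorem.** *Lower bound.* Cut $\Omega$ into cubes of side $r=1/\lfloor K^{1/d}\rfloor$. Give each cube a component of weight $r^d$, centred at the image of the centre of the cube. Choose a latent subspace of dimension $N_{j^*}$ that contains the derivatives of $f$ of orders $1$ to $j^*$ at that centre. Take $a=r^2$ and $b=r^{2(j^*+1)}$. The floor is respected because $j^*<p$.

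By Taylor's formula and (3), the squared Mahalanobis distance from $y_i$ to its component is $O(1+|\xi_i|^2)$. Since $N_{j^*}+(j^*+1)(p-N_{j^*})=F$, this mixture satisfies
$$\ell(m)\ge(F/d-1)\log K-O_P(1).\tag{5}$$

*Upper bound.* Let $\Phi\in\{F,F'\}$. Let $\mathcal M_\Phi$ consist of the sums of at most $K$ admissible components, with total weight at most one and with $F(k_l)\le\Phi$ for all $l$. Fix $G$ and $\epsilon$, and put $\theta=d/(\Phi+\epsilon)<1$.

The Mahalanobis ball of radius $s$ of a component lies in a plate with radii $s\sqrt a$ and $s\sqrt b$. Condition on the noise, apply (4) and sum over $s=1,2,\dots$. This gives
$$\mathbb E\big[1_G(x)\varphi(y)^\theta\big]\le C$$
uniformly over these components.

The events $\{x\in G,\ y\in\mathcal E\}$, with $\mathcal E$ an ellipsoid, form a class of finite Vapnik–Chervonenkis dimension. By the relative deviation inequality [3, Section 5], with probability tending to one, each has empirical frequency at most twice its probability plus $C\log n/n$.

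Put $M=K^{(\Phi+2\epsilon)/d-1}$. We have
$$1\{m\ge M\}\le\sum_l\min(1,w_l\varphi_l/M)^\theta,$$
and the summands have ellipsoidal level sets. Integrating over the levels gives, uniformly in $m\in\mathcal M_\Phi$,
$$\frac1n\#\{i:x_i\in G,\ m(y_i)\ge M\}\le CM^{-\theta}K^{1-\theta}+\frac{CK\log n}{n}\to0 .$$

Write $t_i(m)=\log m(y_i)/\log K$, which is at most $Bp/2$. Since $\eta$ and $\epsilon$ are arbitrary,
$$\sup_{m\in\mathcal M_\Phi}\frac1n\sum_i\big(t_i(m)-\Phi/d+1\big)_+\to0\quad\text{in probability}.\tag{6}$$
Statements 1 and 3 follow from (5) and (6).

For statement 2, let $m$ be a maximizer, and let $m'$ be the sum of its weighted components with $k_l\notin\mathcal K$. By (5) and (6), $n^{-1}\sum_i|t_i(m)-F/d+1|\to0$. Applying (6) to $m'$ shows that
$$m'(y_i)/m(y_i)\le K^{-(F-F')/(2d)}$$
outside a vanishing proportion of the indices. By optimality in the weights, the total weight of $m'$ equals $n^{-1}\sum_i m'(y_i)/m(y_i)$, which therefore tends to zero. The last assertion follows from (2). □

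The overestimation can be removed without introducing a penalty. Let $\hat k(p')$ be the estimator computed from the first $p'$ coordinates. Start from $p_0=p$ and set $p_{t+1}=\hat k(p_t)+1$. Stop when $p_{t+1}=p_t$, and return $\tilde d=p_t-1$.

**Corollary.** *Under the assumptions of the Theorem, if $p>d\ge2$, then $\Pr(\tilde d=d)\to1$.*

**Proof.** The Theorem applies to every $p'\in\{d+1,\dots,p\}$, because $j^*$ is nondecreasing in the ambient dimension. For $p'=d+1$ it gives $\hat k=d$, and the iteration stops.

For $p'>d+1$, every element of $\mathcal K$ lies in $[d,p'-2]$. This is clear for $N_1$. If $N_j\in\mathcal K$ with $j\ge2$, then (1) gives $p'\ge N_j+(j-1)h_j\ge N_j+3$. Thus, with probability tending to one, $p_t$ decreases strictly until it reaches $d+1$. □

The rest of this section proves the Proposition.

### 3.2 Interpolation lemmas

The notation $A\lesssim A'$ means $A\le CA'$. The constant may depend on $d,p,D$, on the small parameters $\epsilon,\kappa$, and later on $f$ and $G$. All points lie in a fixed bounded set, and balls are closed.

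Let $v(x)=(x^\alpha)_{|\alpha|\le D}$. For tuples $X,Z$ of points, let $\Delta(X)$ be the volume spanned by the vectors $v(x)$, $x\in X$, and put
$$\Delta(Z|X)=\Delta(X,Z)/\Delta(X).$$
In particular, $\Delta(z|X)$ is the distance from $v(z)$ to the span of $v(X)$. Bounded rigid motions change these quantities by bounded factors.

**Lemma 1.** *Let $0<|S|<\infty$ and let $\psi:S\to\mathbb R^s$ be continuous. For a proportion at least $1/(2s+2)$ of the tuples $(x_1,\dots,x_s)\in S^s$, the set of $z\in S$ such that $\psi(z)=\sum\lambda_i\psi(x_i)$ with all $|\lambda_i|\le1$ has measure at least $|S|/(2s+2)$.*

**Proof.** Among $s+1$ vectors of $\mathbb R^s$, the one with the largest coefficient in a linear dependence is such a combination of the others. For independent uniform points, the last has this property with probability at least $1/(s+1)$. Fubini's theorem concludes. □

Let $W_{s,j}$ be the Vandermonde determinant of the monomials of degree at most $j$ in $s$ variables. The next lemma uses its classical factorization along a hyperplane (see [2]).

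**Lemma 2.** *If $S\subset\mathbb R^s$ has positive measure, the supremum of $|W_{s,j}|$ over tuples in $S$ is $\gtrsim|S|^{\binom{s+j}{s+1}+\epsilon}$.*

**Proof.** We use induction, the cases $s=0$ and $j=0$ being trivial. Take a nearly maximizing tuple $X$ for $W_{s,j-1}$. It has $\binom{s+j-1}{s}$ points. Let $S_t$ be the slice $\{x^{(1)}=t\}$ of $S$, and put
$$\rho(t)=\min_{x\in X}|x^{(1)}-t|,\qquad \mu=\sup_t\rho(t)|S_t|.$$
Integrating $|S_t|\le\min(C,\mu/\rho(t))$ gives $|S|\lesssim\mu\log(2+1/\mu)$. Hence $\rho(t)|S_t|\gtrsim|S|^{1+\epsilon}$ for some $t$.

For a tuple $Z$ in that slice,
$$|W_{s,j}(X,Z)|=|W_{s,j-1}(X)|\prod_{x\in X}|x^{(1)}-t|\;|W_{s-1,j}(Z)|.$$
The exponent of $|S_t|$ supplied by induction equals, up to $\epsilon$, the number of factors in the product. Pascal's rule concludes, after renaming $\epsilon$. □

In the next two lemmas, $d\ge2$, $r\le1$, and $X=(x_0,\dots,x_k)$ consists of distinct points, with $k<p$. We take $1\le j\le p$ and write $h=h_j$, $g=g_j$.

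**Lemma 3.** *Let $S\subset B(x_0,r)$ have positive measure and lie at distance at least $\kappa r$ from $X$. For a proportion $\gtrsim1$ of the tuples $Z\in S^h$,*
$$\Delta(Z|X)\gtrsim r^{k+1}(|S|/r)^{g+\epsilon}.$$

**Proof.** We first find one such tuple. Averaging over directions gives a unit vector $e$ such that $|e\cdot(z-x_i)|\gtrsim r$ for all $i$, on at least half of $S$. Take $e$ as first axis. Some slice $\{x^{(1)}=t\}$ of this half has measure at least $|S|/(4r)$. By Lemma 2, it contains $Z$ with $|W_{d-1,j}(Z)|\gtrsim(|S|/r)^{g+\epsilon}$.

Any monomial of degree greater than $k$ agrees on $X$ with a polynomial of lower degree and bounded coefficients. Indeed, every product $\prod_{i=0}^k(x^{(l_i)}-x_i^{(l_i)})$ vanishes on $X$. Hence some $k+1$ monomials of degree at most $k$ have a determinant on $X$ of absolute value $\gtrsim\Delta(X)$.

Multiply these monomials by $x^{(1)}-t$, and adjoin the $h$ monomials of degree at most $j$ in the other variables. Their evaluation matrix on $(X,Z)$ is block triangular. Therefore
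$$\Delta(X,Z)\gtrsim\Delta(X)\,r^{k+1}|W_{d-1,j}(Z)|,$$
as required.

We now pass from one tuple to many, a principle also used in [12]. Apply Lemma 1 with $\psi=v$. A proportion $\gtrsim1$ of the $s$-tuples represent, with coefficients bounded by one, a subset $S'$ with $|S'|\gtrsim|S|$. The first part supplies a suitable $Z$ in $S'$. By multilinearity, some $h$ points of the $s$-tuple satisfy the same bound. Symmetry concludes. □

Define
$$S(X,r,\kappa)=\{z\in B(x_0,r):\operatorname{dist}(z,X)\ge\kappa r,\ \Delta(z|X)\le r^{j+1}/\kappa\}.$$

**Lemma 4.** *Let $j\ge2$, $N_{j-1}\le k<N_j$ and $u=N_j-k$. Put $\omega=u/d$ if $j=2$ and $u\le d$, and $\omega=u/g$ otherwise. Then $\omega\ge u/g$ and*
$$|S(X,r,\kappa)|\lesssim r^{d+\omega-\epsilon}.$$

**Proof.** Write $S$ for this set. Hadamard's inequality and Lemma 3 give
$$r^{k+1}(|S|/r)^{g+\epsilon}\lesssim r^{(j+1)h}.$$
Since $k+1+(d-1)g=(j+1)h-u$, the bound holds with $\omega=u/g$.

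Now let $j=2$ and $u\le d$, so that $g=d+1$. The polynomials of degree at most two in $\zeta=(x-x_0)/r$ that vanish on $X$ form a space of dimension at least $u$. Write them as $(1,\zeta)A(1,\zeta)^t$ with $A$ symmetric. If $\|A\|=1$, the polynomial has coefficients $O(r^{-2})$ in the variable $x$, so it is $O(r)$ on $S$.

Homogenize and diagonalize $A$. The sublevel set at height $O(r)$ has relative measure $O(r^{1/2})$. It has relative measure $O(r\log(2/r))$ if two eigenvalues of $A$ are bounded away from zero.

Every two-dimensional space of symmetric matrices contains a matrix of rank at least two. By compactness, it contains one of norm one whose second singular value is bounded below uniformly. We obtain the exponent $1/2\ge1/d$ for $u=1$, and $1\ge u/d$ for $2\le u\le d$. □

### 3.3 Choice of the set G

We average negative moments over the perturbation, as in prevalence arguments [13]. Give the coefficients of $P$ independent standard Gaussian laws, which does not change the null sets.

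Put $c=p-k$. For distinct points $X=(x_0,\dots,x_k)$ and $Z=(z_1,\dots,z_h)$, with any $h\le p^2$, define
$$Y(X,Z)=\frac{\Delta(Z|X)^c}{\max_l\operatorname{dist}\big(f(z_l),\operatorname{aff}f(X)\big)^{hc}},$$
where aff denotes the affine hull.

Condition on $P(X)$ and choose $c$ orthonormal vectors normal to $\operatorname{aff}f(X)$. The corresponding coordinates of $f(Z)$ form $c$ independent Gaussian vectors in $\mathbb R^h$. Each has covariance determinant $\Delta(Z|X)^2$. Bounding their densities gives $\Pr(Y\ge t)\le1/t$, and hence $\mathbb EY^{1-\epsilon}\le1/\epsilon$.

Let $S_r(X)$ denote either $\Omega\cap B(x_0,r)$ or $\Omega\cap S(X,r,\kappa)$. Neither set depends on $P$. Put
$$I(x_0)=\sum_{r=1,\frac12,\frac14,\dots}r^{\epsilon-dk}\int_{(\Omega\cap B(x_0,r))^k}\ \operatorname*{avg}_{Z\in S_r(X)^h}Y(X,Z)^{1-\epsilon}\;dx_1\cdots dx_k,$$
where an average over a null set is zero. Then $\mathbb EI(x_0)<\infty$. Restricting $\epsilon$ and $\kappa$ to $\{1/2,1/3,\dots\}$ leaves countably many functions $I$. For almost every $P$, all are finite almost everywhere.

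When $p<2d$, we also use the following case of Gressman's theorem [11].

> Let $d<p\le N_2$, and let $f$ be an analytic immersion near the closure of a bounded open set. On that set, the affine measure $\mu_f$ satisfies $\mu_f(f^{-1}(\mathcal C))\lesssim|\mathcal C|^{d/(2p-d)}$ for all compact convex sets $\mathcal C$. Its density is comparable to the maximum of positive powers of the absolute values of finitely many polynomials in the first and second derivatives of $f$. These polynomials are not all identically zero.

At a fixed point, the derivatives of $f$ up to order $p$ have a nondegenerate Gaussian law. By Fubini's theorem, for almost every $P$, we can therefore choose a compact $G$ in the interior of $\Omega$, with $|\Omega\setminus G|<\eta$, on which:

- every function $I$ is bounded;
- the derivatives of orders $1$ to $j$ are linearly independent whenever $N_j\le p$;
- the density of $\mu_f$ is bounded below, if $p<2d$.

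Cover $G$ by finitely many small balls centred in $G$, of diameter at most one. We may assume that, on a much larger neighbourhood of each ball, the last two properties hold uniformly and $f$ is a bi-Lipschitz parametrization of a graph over $d$ coordinates. It suffices to prove (4) within one ball.

### 3.4 Inequalities satisfied by a plate

Let $E_0$ be the part of $G\cap f^{-1}(\Pi)$ in that ball, and assume $|E_0|>0$. Let $\bar r\le1$ be the smallest dyadic number not less than its diameter, so that $\bar r\lesssim r_0$.

Consider the pairs $(E,r)$ where $r\le\bar r$ is dyadic and $E\subset E_0$ is compact with diameter at most $r$. Choose one for which $|E|r^{-\epsilon}$ is at least half of the supremum. Then
$$|E|\le r^d,\qquad |E_0|\le2|E|^{1-\epsilon/d},\qquad |E\cap B(x,\kappa r)|\le2(4\kappa)^\epsilon|E|\tag{7}$$
for every $x$ and every $\kappa\le1/4$. With $\delta=\min(\delta_0,r)$, the set $f(E)$ lies within $O(\delta)$ of a $k$-dimensional affine subspace $L$. Put
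$$R=\log\frac1r,\qquad T=\log\frac1\delta,\qquad U=\log\frac{r^d}{|E|},\qquad \Lambda=dR+U=\log\frac1{|E|},$$
$$\Xi=kR+cT-F\Lambda/d.$$
Note that $U\ge0$ and $T\ge R\ge0$.

Write $A\preceq A'$ if $A\le A'+C\epsilon\Lambda+C'$, where $C$ depends only on $d,p$ and $C'$ does not depend on the plate. By (7), the Proposition follows from
$$\Xi\preceq0\ \text{ if }k\in\mathcal K,\qquad \Xi\preceq-\beta\Lambda\ \text{ if }k\notin\mathcal K,\tag{8}$$
for some $\beta=\beta(d,p)>0$.

**The case of curves.** Let $d=1$. The span of the first $k+1$ derivatives at the centre of the ball contains a unit vector $e$ normal to $L$. If the ball is small enough, one derivative of $e\cdot f$ of order at most $k+1$ is bounded away from zero throughout it.

The sublevel form of van der Corput's lemma [7] states that $|\phi^{(i)}|\ge1$ on an interval implies $|\{|\phi|\le t\}|\le C_it^{1/i}$. Thus $T\preceq(k+1)\Lambda$. Also $R\le\Lambda$, so $kR+cT\preceq F_k\Lambda$, which proves (8). From now on, $d\ge2$.

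**A counting inequality.** Apply Lemma 1 to $\psi(x)=(1,\operatorname{proj}_Lf(x))\in\mathbb R^{k+1}$. Use (7) to remove small balls around the points of the tuple. For a proportion $\gtrsim1$ of the tuples $X\in E^{k+1}$, called *good*, we obtain $E_X\subset E$ with $|E_X|\gtrsim|E|$ such that each $z\in E_X$ satisfies
$$\operatorname{dist}(z,X)\ge\kappa r,\qquad \Big|f(z)-\sum\lambda_if(x_i)\Big|\lesssim\delta,\qquad \sum\lambda_i=1,\quad|\lambda_i|\le1.\tag{9}$$

Suppose that for every good $X$:

- $E_X\subset S_r(X)$ and $|S_r(X)|\lesssim r^de^{-U'}$;
- $\Delta(Z|X)\gtrsim e^{-A}$ for a proportion $\gtrsim1$ of the $Z\in E_X^h$.

Some $x_0\in E$ starts a set of good tuples of measure $\gtrsim|E|^k$. Since $I(x_0)$ is bounded,
$$r^\epsilon e^{-kU}e^{-h(U-U')}e^{(1-\epsilon)c(hT-A)}\lesssim1.$$
Therefore
$$c(hT-A)\preceq kU+h(U-U').\tag{10}$$
The choice $U'=0$ is always available, by taking $S_r(X)=\Omega\cap B(x_0,r)$.

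**First application.** Take $h=p^2$. By (7), at least half of the tuples in $E_X^h$ have mutual distances $\gtrsim r$. For each $z_l$, consider a product of affine functions, one vanishing at each earlier point. It shows that
$$\Delta(z_l|X,z_1,\dots,z_{l-1})\gtrsim r^{p^2+p}.$$
Thus (10) holds with $A=h(p^2+p)R$ and $U'=0$. Using $k/h\le1/p$ and $F\ge d+2$, we obtain
$$\Xi\preceq p(p^2+p)R-U/d.$$
By taking a convex combination with this inequality, it suffices for (8) to prove
$$\Xi\preceq0\ \text{ if }k\in\mathcal K,\qquad \Xi\preceq-\beta R\ \text{ if }k\notin\mathcal K.\tag{11}$$
In particular, when $k=N_j$, it suffices to prove $kR+cT\preceq F_j\Lambda/d$.

**Second application.** Take $j\ge1$ with $N_{j-1}\le k$, and write
$$N=N_{j-1},\quad h=h_j,\quad g=g_j,\quad q=k-N,\quad u=h-q,\quad \tau=F_j-F_{j-1}.$$
Here $h\le dp\le p^2$. By Lemma 3, inequality (10) holds with $A=(k+1)R+(g+\epsilon)((d-1)R+U)$. This gives
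$$cT\preceq c\Big(j+\frac qh\Big)R+\Big(\frac{cj}d+1+\frac kh\Big)U-U'.$$
We have
$$F_{j-1}=k+cj+(j-1)q,\qquad \tau+u=c-(j-1)h.\tag{12}$$
Consequently,
$$kR+cT-F_{j-1}\Lambda/d\preceq\frac qh(\tau+u)R-\gamma U-U',\tag{13}$$
where
$$\gamma=\frac{N+qj}{d}-1-\frac kh=\frac{N-j-d}{d}+\frac{1+qN}{h}.$$
For $j=1$, $\gamma=-1$. For $j=2$, $\gamma=(q-1)d/h$. For $j\ge3$, we have $N\ge d+j$, and hence $\gamma>qN/h$.

### 3.5 End of the proof

It remains to establish (11). Three situations arise.

**Situation $k\le d$ and $p\ge2d$.** With $j=1$ and $U'=0$, inequality (13) can be rewritten as
$$kR+cT-F_1\Lambda/d\preceq-\frac{(d-k)(p-k-d)}{d}R-\frac{p-2d}{d}U.$$
This proves (11), both for $k<d$ and for $k=d=N_1$.

**Situation $k\le d$ and $p<2d$.** Here $F=F_1$ and $\mathcal K=\{d\}$. For $k=d$, Gressman's theorem gives $\Xi\preceq0$.

For $k<d$, use graph coordinates, in which $E$ lies within $O(\delta)$ of a $k$-dimensional affine subspace of $\mathbb R^d$. Let $H$ be the orthogonal complement of its direction. Put
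$$s=\min(r,\delta/r)\ge\delta,\qquad E^+=E+(H\cap B(0,s)).$$
Counting disjoint translates gives $|E^+|\gtrsim(s/\delta)^{d-k}|E|$.

For $x,x_0\in E$ and $w\in H\cap B(0,s)$,
$$f(x+w)=f(x)+Df(x_0)w+O(\delta).$$
Hence $f(E^+)$ lies in a convex set of volume $\lesssim r^ks^{d-k}\delta^{p-d}$. Gressman's theorem yields
$$\Xi\preceq-(d-k)(F/d-1)\min(R,T-R).$$
This proves (11) if $T-R\ge R/p$. Otherwise, $F\ge p+1$ gives $\Xi\le-R/p$ directly.

**Situation $k>d$.** Choose $j\ge2$ with $N_{j-1}\le k<N_j$. Then $0\le q<h$ and $\gamma\ge0$.

If $q=0$, inequality (13) gives $kR+cT\preceq F_{j-1}\Lambda/d$, which suffices. Assume that $q\ge1$, so that $k\notin\mathcal K$. If $p<N_j$, then $c<u\le h$. By (12), $\tau+u<0$, and (13) again suffices.

There remains the case $q\ge1$, $p\ge N_j$. For good $X$ and $z\in E_X$, set
$$\rho_\alpha=(z-x_0)^\alpha-\sum\lambda_i(x_i-x_0)^\alpha.$$
We have $\rho_0=0$ and $|\rho_\alpha|\lesssim r^{|\alpha|}$. Insert Taylor's formula in (9). Since the derivatives of orders $1$ to $j$ are uniformly independent on $G$,
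$$|\rho_\alpha|\lesssim\delta+r^{j+1}\qquad(|\alpha|\le j).$$

Put $\Theta=\min(R,(T-jR)_+)$ and $s=e^{-\Theta}$. If $\Theta>0$, then $\delta+r^{j+1}\le2sr^j$. Dilate about $x_0$ by the factor $s/r\ge1$. This multiplies $\rho_\alpha$ by $(s/r)^{|\alpha|}$, so that every $\rho_\alpha$ becomes $O(s^{j+1})$.

After decreasing $\kappa$, the image of $E_X$ therefore lies in $S(\tilde X,s,\kappa)$, where $\tilde X$ is the image of $X$. Lemma 4 gives
$$\omega\Theta\preceq U.\tag{14}$$
This is also true when $\Theta=0$. In the two remaining cases we use $F\ge F_{j-1}+\tau_+$.

*Case $T\ge(j+1)R$.* Here $s=r$, so $E_X\subset S(X,r,\kappa)$ without any dilation. We may thus take $U'=(\omega-\epsilon)R$ in (13). Together with (14), this gives
$$\Xi\preceq\Big(\frac{q\tau}{h}-\tau_++\frac{qu}{h}-(\gamma+1)\omega\Big)R.$$
The sum of the first two terms is nonpositive. It remains to check that $(\gamma+1)\omega>qu/h$.

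- If $j\ge3$, then $\omega=u/g$ and $\gamma+1>qN/h+q/h=qg/h$.
- If $j=2$ and $u>d$, the inequality reads $(q-1)d+h>q(d+1)$, that is, $u>d$.
- If $j=2$ and $u\le d$, it reads $(q-1)d+h>qd$, that is, $h>d$. This holds because $h=d(d+1)/2$.

*Case $T<(j+1)R$.* Here $T\le jR+\Theta$. By (12), (14) and $\omega\ge u/g$,
$$\Xi\preceq-\big((j-1)q+\tau_+\big)R+\Big(c-\frac{Fu}{jh}\Big)\Theta.$$
The right-hand side is affine in $\Theta\in[0,R]$. At $\Theta=0$ it is at most $-R$.

At $\Theta=R$, use $c-(j-1)q=\tau+ju$ and $F\ge F_{j-1}=N+j(\tau+jh)$. The coefficient of $R$ is then at most
$$\frac{q\tau}{h}-\tau_+-\frac{Nu}{jh}<0.$$
This establishes (11) in every situation, and proves the Proposition. □

## 4 A Numerical Illustration

Table 1 evaluates the limits for $p=50$, the ambient dimension of the simulations in [4]. Its entries are computed from (2); they are not simulation results.

| True dimension $d$ | Limit of $\hat k$ | Successive values of $p_t$ | Limit of $\tilde d$ |
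|---|---|---|---|
| 2 | 20 | 50, 21, 10, 6, 3 | 2 |
| 3 | 19 | 50, 20, 10, 4 | 3 |
| 4 | 14 | 50, 15, 5 | 4 |
| 5 | 20 | 50, 21, 6 | 5 |
| 6 | 27 | 50, 28, 7 | 6 |
| 7 | 7 | 50, 8 | 7 |
| 20 | 20 | 50, 21 | 20 |

*Table 1. Limiting dimensions for generic manifolds in $\mathbb R^{50}$ under (3).*

The criterion is consistent for every $d\ge7$ and fails for every smaller $d$. Its limit is not monotone in $d$. The answer 20 arises from manifolds of dimensions 2, 5 and 20, and the iteration distinguishes them.

## 5 Discussion

An isotropic component has only two scales. Adding the curvature directions to its latent subspace makes it too wide in those directions, but thinner in all the remaining ones. The gain exceeds the loss exactly when $p>d(d+2)$. The Proposition shows that no other shape of component does better on a generic manifold.

Under the assumptions of the Theorem, a manifold of small dimension in a large space is therefore the unfavourable case. Every element of $\mathcal K$ satisfies $(k+1)^2\ge(k+1)(d+1)\ge p+1$. The selected dimension is thus asymptotically at least $\sqrt{p+1}-1$, whatever the true dimension.

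The results concern global maximizers and give no rate in $K$. They do not cover a fixed noise level or nongeneric manifolds, such as those contained in a hyperplane. When equality holds in (2), two values remain possible and we do not decide between them. At $p=d(d+2)$ these are $d$ and $d(d+3)/2$. The tie for curves in $\mathbb R^3$ is the reason why the Corollary assumes $d\ge2$.
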